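\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bin}{\mathfrak{b}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1} (#2).}

\title[The cost of tracking by SA-NODEs]{The Cost of Tracking Dynamical Systems by Semi-Autonomous Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The semi-autonomous neural ODEs (SA-NODEs) of Li, Liu, Liverani and Zuazua have time-independent weights and are trained with a penalty $L_\Theta$ that bounds their spatial Lipschitz constant. We ask how large $L_\Theta$ must be for a ReLU SA-NODE of unrestricted width to follow all trajectories starting in a cube of $\R^d$, within $\eps$ and for unit time. For fields that are continuous in time and lie in the unit ball of $\mathcal W^{k,\infty}$ in space, $k\ge1$, the worst-case answer is $\eps^{-2+2k/(d+2-2k)+o(1)}$ if $d\ge4k$, and $\eps^{-1+o(1)}$ if $2\le d\le4k-4$. Lipschitz dynamics in dimension $d\ge4$ thus have cost exponent $2-2/d$, whereas approximating even an autonomous Lipschitz field has exponent $(d+1)/2$. The squared Euclidean norm of all the parameters can be kept below $C_d\,\eps^{-2}\log(1/\eps)$, and no exponent below $2$ works in all dimensions. Finally, for the autonomous model of width $P$, we prove a worst-case trajectory error of at least $c(P\log P)^{-k/d}$, with no restriction on the weights.
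\end{abstract}

\maketitle

\section{Introduction}

\subsection{Neural ODEs}
A neural ODE \cite{Chen} is a differential equation whose right-hand side is a neural network. Li, Liu, Liverani and Zuazua \cite{LLLZ} proposed the semi-autonomous model
\begin{equation}\label{eq:SA}
\dot x=f_\Theta(x,t):=\sum_{i=1}^PW_i\circ\boldsymbol\sigma(A_i^1x+A_i^2t+B_i),
\end{equation}
in which time enters only through the biases. They proved that it approximates the trajectories of any system $\dot z=f(z,t)$ that is continuous in time and uniformly Lipschitz in space. When $f$ has more than $(d+1)/2+2$ Sobolev derivatives, they obtained the rate $P^{-1/2}$ with a Lipschitz constant independent of $P$. Their training problem penalizes a bound $L_\Theta$ for that constant.

For less regular fields, the penalty may have to diverge as the error $\eps$ tends to zero. The method of \cite{LLLZ} is to approximate $f$ and apply Gr\"onwall's lemma. For autonomous Lipschitz fields this leads to weights of norm $\eps^{-(d+1)/2}$, an exponent that is optimal for the approximation of the field \cite{Bach,YZ}. However, only the trajectories need to be close. We determine how much this freedom is worth.

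\subsection{Main results}
Throughout, the activation is ReLU, the horizon is $1$, the initial states fill a cube, and the fields are normalized as in Assumption~\ref{ass}.
\begin{enumerate}
\item Every Lipschitz system can be tracked within $\eps$ with $\|\Theta\|^2\le C_d\,\eps^{-2}\log(1/\eps)$, if the width is unrestricted (Theorem~\ref{th:decay}).
\item Our principal result is the exact growth exponent of $L_\Theta$ at unrestricted width (Theorems~\ref{th:upper} and~\ref{th:lower}). For fields with $k$ bounded spatial derivatives and no smoothness in time, it is
\[
2-\frac{2k}{d+2-2k}\quad\text{if }d\ge4k,\qquad\qquad 1\quad\text{if }2\le d\le4k-4.
\]
For $4k-4<d<4k$ our bounds do not match.
\item For the autonomous variant of \cite[Rem.~2.2]{LLLZ}, the width rate $P^{-k/d}$ cannot be improved beyond a logarithm, whatever the weights (Theorem~\ref{th:width}).
\end{enumerate}

\subsection{Methodology}
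\paragraph{Upper bounds}
If space is compressed, slightly translated and decompressed, the translation is greatly magnified. The details of $f$ can therefore be stored in a signal of negligible norm. The difficulty is that the neurons of \eqref{eq:SA} cannot be switched on and off. For the sharp bound, we confine the amplifier to thin travelling slabs. We switch it by shaking the state with a spatially uniform forcing, which $L_\Theta$ does not charge. The scales of $f$ above a length $h$ are applied directly, in pulses. The slabs form a Cantor-like pattern, so that every trajectory regularly crosses one while all pulses are off. Each such crossing removes a fixed fraction of the accumulated error.

\paragraph{Lower bounds}
If $L_\Theta\,\eps\,\tau$ is small, a flow that stays within $O(\eps)$ of the identity cannot amplify perturbations at typical points during a time $\tau$. We then count the displacement patterns it can produce. For the autonomous model we count patterns of equilibria, which the trajectories determine through a degree argument.

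\subsection{Related works}
The theory of \cite{LLLZ} has been extended to interpolation and generalization \cite{ALZ}, control-affine systems \cite{JG} and long horizons \cite{LM}. Lemma~2.2 of \cite{LM} deduces closeness of fields from closeness of flows, with a square-root loss, under a common $\mathcal C^2$ bound. We assume no such bound. The cost of reaching a \emph{terminal} map with time-dependent weights is studied in \cite{LLS,RZ,CLLS}. Obstructions to uniform approximation by autonomous flows are studied in \cite{LLZ}.

Several of our ingredients come from elsewhere. Compression of cells by ReLU flows is used in \cite{RZ}, and the generation of increasing maps by moving kinks in \cite{LLS,CLLS}. Steering by amplified small perturbations is the idea of targeting \cite{SOGY}. Smoothing a nonlinearity by shaking is known as dither \cite{ZS}, and fast switching is applied to neural ODEs in \cite{EGBO}. We also use Paeth's factorization of a rotation into shears \cite{Paeth}, the Radon-transform bound on the variation norm \cite{OWSS,MSX}, and Krasnosel'ski\u\i's homotopy along trajectories \cite{Kras}.

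\subsection{Outline of the paper}
Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:end} lists what remains open.

\section{Main results}\label{sec:main}

\subsection{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms, $\be_j$ for the coordinate vectors, and $\mathbf 1=(1,\dots,1)$. The activation is $\sigma(s)=\max\{s,0\}$, with componentwise version $\boldsymbol\sigma$, and $\circ$ in \eqref{eq:SA} is the Hadamard product. We fix integers $d,k\ge1$ and the set $K=[-1,1]^d$. The constants $c,C>0$ depend only on $(d,k)$. The tolerance $\eps>0$ is always sufficiently small in terms of $(d,k)$, and $\Lambda=\log(1/\eps)$.

\subsection{Semi-autonomous neural ODE}
In \eqref{eq:SA}, $W_i,A_i^2,B_i\in\R^d$ and $A^1_i\in\R^{d\times d}$. The penalty of \cite[(2.3)]{LLLZ} is
\[
L_\Theta=\Big(\sum_{j=1}^d\Big(\sum_{i=1}^P|(W_i)_j|\,\|(A_i^1)_j\|\Big)^2\Big)^{1/2},
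\]
where $(A_i^1)_j$ is the $j$-th row. Let $\phi_t$ and $\phi_{\Theta,t}$ be the flows of $f$ and $f_\Theta$. Set
\[
\E(f,\Theta)=\sup_{(z,t)\in K\times[0,1]}\|\phi_t(z)-\phi_{\Theta,t}(z)\|,\qquad
M_\eps(f)=\inf\{L_\Theta: P\ge1,\ \E(f,\Theta)\le\eps\}.
\]
We say that a field \emph{tracks} $f$ within $\eps$ if the corresponding supremum is at most $\eps$.

\subsection{Main results}
\begin{ass}\label{ass}
The field $f\colon\R^d\times[0,1]\to\R^d$ is continuous, and $\|D_x^mf(\cdot,t)\|_{\mathbb L^\infty}\le1$ for $0\le m\le k$ and all $t$.
\end{ass}
Denote this class by $\F^k$. The class $\F^1$ is a normalized form of \cite[Assumption~1]{LLLZ}. We begin with the Euclidean penalty, which charges every parameter.

\begin{theorem}\label{th:decay}
For every $f\in\F^1$ there are $P$ and $\Theta$ with $\E(f,\Theta)\le\eps$ and $\|\Theta\|^2\le C\eps^{-2}\Lambda$.
\end{theorem}

For the penalty $L_\Theta$, define
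\[
\gamma=\begin{cases}
2-\frac{2k}{d+2-2k},&d\ge4k,\\[2pt]
2-\frac{4k}{d+4},&4k-4<d<4k,\\[2pt]
1,&d\le4k-4.
\end{cases}
\]

\begin{theorem}\label{th:upper}
Every $f\in\F^k$ satisfies $M_\eps(f)\le\eps^{-\gamma}\exp(C\sqrt\Lambda)$.
\end{theorem}

\begin{theorem}\label{th:lower}
If $d\ge4k$ or $2\le d\le4k-4$, then
\[
\sup_{f\in\F^k}M_\eps(f)\ge c\,\eps^{-\gamma}\Lambda^{-3}.
\]
If $d\ge4k$, the supremum over autonomous $f\in\F^k$ is at least $c\,\eps^{-2+4k/(d+2)}\Lambda^{-3}$.
\end{theorem}

The last result concerns the width of the model without time bias.

\begin{theorem}\label{th:width}
For every $P\ge2$ there is an autonomous $f\in\F^k$ such that
\[
\E(f,\Theta)\ge c\,(P\log P)^{-k/d}
\]
for all parameters $\Theta$ of width $P$ with $A_1^2=\dots=A_P^2=0$.
\end{theorem}

For $k<(d+3)/2$, the rate $P^{-k/d}$ is attained by \cite[Cor.~2.4]{YZ} and Gr\"onwall's lemma.

\begin{remark}[The exponent $2$]
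We have $L_\Theta\le\frac12\|\Theta\|^2$. Hence, for both penalties, no exponent below $2$ is valid in all dimensions, even for autonomous fields of any fixed smoothness.
\end{remark}

\begin{remark}[Transport equations]
The supremum of $\mathbb W_1(\phi_t\#\rho_0,\phi_{\Theta,t}\#\rho_0)$, over times $t$ and probability measures $\rho_0$ on $K$, equals $\E(f,\Theta)$. Indeed, one can couple the two measures through $\rho_0$, and Dirac masses give equality. All four theorems therefore hold for the neural transport equation of \cite{LLLZ}, when one network must serve all such initial measures.
\end{remark}

\section{Proof of main results}\label{sec:proofs}

\subsection{The cost of smooth fields}
A \emph{network} is a finite sum
\[
g(x,t)=\sum_lw_l\,\sigma(\langle a_l,x\rangle+c_lt+b_l),\qquad w_l,a_l\in\R^d.
\]
Its \emph{cost} is $\sum_l\|w_l\|\|a_l\|$, and its \emph{full cost} is $\sum_l\|w_l\|\|(a_l,c_l,b_l)\|$. Each $f_\Theta$ is a network of cost at most $\sqrt dL_\Theta$. Conversely, taking equal rows, each network is an $f_\Theta$ with $L_\Theta$ at most its cost. After rescaling the neurons, $\|\Theta\|^2$ is at most $2\sqrt d$ times its full cost.

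A continuous field, Lipschitz in $x$, is said to have (full) cost at most $M$ if it is a uniform limit on $Q=[-3,3]^d\times[0,1]$ of networks of (full) cost at most $M$. The trajectories of $f\in\F^k$ from $K$ stay in $[-2,2]^d$. By Gr\"onwall's lemma, it therefore suffices to prove the upper bounds with such fields. Continuous functions of $t$ alone have cost zero.

\begin{lemma}\label{lm:smooth}
Let $0<\theta\le\eta\le1$. Let $G$ be smooth on $\R^{d+1}$, with $\|D_x^m\partial_t^nG\|\le A\eta^{-m}\theta^{-n}$ for $m+n\le d+3$. Then $G$ has cost at most $CA\theta^{-1}\eta^{-1-d/2}$. If $\theta=\eta$, the same bound holds for the full cost.
\end{lemma}

\begin{proof}
Let $F$ be smooth and supported in the ball of radius $C$ of $\R^{d+1}$. Fourier inversion in polar coordinates gives
\[
F(y)=\int_{\mathbb S^d}F_\omega(\langle\omega,y\rangle)\,d\omega,\qquad \widehat{F_\omega}(s)=c_d|s|^d\widehat F(s\omega).
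\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\int_{\mathbb S^d}\|F_\omega''\|_{\mathbb L^1}d\omega\le C\Big(\int_{\mathbb S^d}\int_\R(1+b^2)\|F''_\omega(b)\|^2\,db\,d\omega\Big)^{1/2}\le C\|F\|_{\mathcal H^{2+d/2}}.
\]
For $|s|\le B$ we have
\begin{equation}\label{eq:taylor}
F_\omega(s)=F_\omega(-B)+F'_\omega(-B)\sigma(s+B)+\int_{-B}^BF_\omega''(b)\sigma(s-b)\,db.
\end{equation}
Since $F_\omega'$ vanishes at infinity, it is bounded by $\|F''_\omega\|_{\mathbb L^1}$. Riemann sums thus approximate $F$ on any compact set by networks of cost at most $C\|F\|_{\mathcal H^{2+d/2}}$. On $Q$ this also bounds the full cost, since $B\le C$ and the constant terms total at most $C\|\widehat F\|_{\mathbb L^1}$.

The cost is invariant under affine changes of time. In the variable $t\eta/\theta$, a partition of unity writes $G|_Q$ as a sum of at most $C\eta/\theta$ time translates of such functions $F$. By interpolation, each has Sobolev norm at most $CA\eta^{-2-d/2}$.
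\end{proof}

\subsection{Proof of Theorem \ref{th:decay}}
It suffices to reach the error $C\eps$ when $1/\eps$ is an integer. Put $\lambda=\eps^{2+d/2}$. Let $\Psi_\pm$ be the flow of $\dot\xi=\mp\sin\xi$ at time $\log(1/\lambda)$. It multiplies $\tan(\xi/2)$ by $\lambda^{\pm1}$ and moves points by at most $\pi$. The map $\xi\mapsto\Psi_\pm^{-1}(\Psi_\pm(\xi)+\lambda s)$ is the time-$s$ flow of $\lambda/\Psi_\pm'$, where
\[
\lambda/\Psi_+'=\cos^2\tfrac\xi2+\lambda^2\sin^2\tfrac\xi2,\qquad
\lambda/\Psi_-'=\sin^2\tfrac\xi2+\lambda^2\cos^2\tfrac\xi2.
\]
View $\xi/2$ as the polar angle of a vector $(X,Y)$. The flows of $\cos^2\frac\xi2$ and $\sin^2\frac\xi2$ are induced by the shears $(X,Y+sX/2)$ and $(X-sY/2,Y)$. Moreover,
\[
\begin{pmatrix}1&-\tan\frac v4\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\\sin\frac v2&1\end{pmatrix}
\begin{pmatrix}1&-\tan\frac v4\\0&1\end{pmatrix}
=\begin{pmatrix}\cos\frac v2&-\sin\frac v2\\\sin\frac v2&\cos\frac v2\end{pmatrix}.
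\]
Hence, for $|v|\le1$, three maps with signs $-,+,-$ and with $s=2\tan\frac v4,\ 2\sin\frac v2,\ 2\tan\frac v4$ compose to $\xi\mapsto\xi+v+O(\lambda^2)$.

Divide time into steps of length $\eps$. On each step let $v(x)$ be the time average of $f(x,\cdot)$, mollified in $x$ at scale $\eps$. Split the step into nine slots and run the nine flows above, each with a fixed smooth bump in time. Do this in all the variables $\xi_j=x_j/\eps$ at once, using $v_j(x)$ in the $j$-th. A trajectory moves by $O(\eps)$ during the step, so $v$ is constant along it up to $O(\eps)$. The step is therefore $x\mapsto x+\eps v(x)+O(\eps^2)$, and the Euler error estimate gives tracking within $C\eps$.

The field just described is
\[
\log(1/\lambda)\,\alpha(t/\eps)\sum_j\sin(x_j/\eps)\,\be_j+\lambda S(x,t),
\]
where $\alpha$ is a fixed smooth periodic function and the derivatives of $S$ of order $m$ are $O(\eps^{-m})$. Expanding $\alpha$ in Fourier series writes the first term as a sum of plane waves. By \eqref{eq:taylor}, their total full cost is at most $C\eps^{-2}\Lambda$. By Lemma~\ref{lm:smooth}, the second term has full cost at most $C$. \qed

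\subsection{Switching and amplification}

\begin{lemma}[Shaking]\label{lm:shake}
Let $g$ be bounded, continuous and Lipschitz in $x$, with cost at most $M$. Let $t\mapsto(p(t),\nu_t)$ be piecewise constant, where $p(t)\in\R^d$ and $\nu_t$ is a finitely supported probability measure on the ball of radius $\delta<1/4$. If
\[
\bar g(x,t)=p(t)+\int g(x+q,t)\,d\nu_t(q)
\]
tracks $f\in\F^k$ within $\delta$, then $M_{3\delta}(f)\le M$.
\end{lemma}

\begin{proof}
Let $q(t)$ cycle through the atoms of $\nu_t$, spending at each a fraction of time equal to its mass. Let the period tend to zero. Along the trajectories $\bar y$ of $\bar g$ from $K$, the primitives of $p+g(\bar y+q,t)-\bar g(\bar y,t)$ tend to zero uniformly. By Gr\"onwall's lemma, the solutions of $\dot y=p+g(y+q,t)$ converge uniformly to $\bar y$.

Now approximate $p,q$ in $\mathbb L^1$ by smooth functions with $q(0)=0$ and $\|q\|\le\delta$. Then $x=y+q$ solves $\dot x=g(x,t)+p(t)+\dot q(t)$, and this field has cost at most $M$.
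\end{proof}

We next construct a profile that shaking can switch off or reverse. For a large integer $r$, let $\bin$ be the probability measure on $\Z$ with masses $\bin_n=4^{-r}\binom{2r}{r+n}$. Note that $\bin_0\ge1/(2r+1)$. Let $V$ be the piecewise linear interpolant of
\[
V(n)=(-1)^{n+1}\frac{\bin_n}{\bin_0+\bin_1},\qquad n\in\Z.
\]
It is $1$-Lipschitz, bounded by $1$ and supported in $[-r-1,r+1]$. On $[-1,1]$ it equals $V(0)+|\xi|$. For a $5r$-separated set $\Omega\subset\R$, put $V_\Omega=\sum_{\omega\in\Omega}V(\cdot-\omega)$.

The sequences $\bin_n$ and $(-1)^n\bin_n$ have Fourier series $\cos^{2r}(\vartheta/2)$ and $\sin^{2r}(\vartheta/2)$, whose product is at most $4^{-r}$. Thus $|V*\bin|\le(2r+1)4^{-r}$. For $\alpha\in[-\bin_0,1]$, the measure $\nu^\alpha=(1-\alpha)\bin+\alpha\delta_0$ is a symmetric probability measure, and
\begin{equation}\label{eq:switch}
|V_\Omega*\nu^\alpha-\alpha V_\Omega|\le2^{-r}.
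\end{equation}

\begin{lemma}[Amplifier]\label{lm:amp}
There is $\kappa_0=\kappa_0(d)>0$ with the following property. Let $0<\lambda\le\eps\le\kappa_0$. Let $G\colon\R^d\to\R^d$ satisfy $\|G-\id\|_{\mathcal C^3}\le\kappa_0$, and suppose that $G_j(\xi)=\xi_j$ whenever $\xi_j\notin\Omega+[-0.4,-0.1]$. Then $G$ is within $C\eps$, uniformly on $\R^d$, of the endpoint map of a system
\begin{equation}\label{eq:amp}
\dot\xi_j=\alpha_j(t)V_\Omega(\xi_j+\beta_j(t))+p_j(t)+\lambda S_j(\xi,t),\qquad 0\le t\le2d(1+\log(1/\lambda)).
\end{equation}
Here $\alpha_j\in\{-1,0,1\}$, $\beta_j\in\{0,-\frac12\}$ and $p_j\in[-2,2]$ are piecewise constant. The signal $S$ is smooth, with derivatives of order $m\le d+3$ bounded by $C\eps^{-m}$. It is supported inside the time intervals where $\alpha=\mathbf 1$ and $\beta=0$.
\end{lemma}

\begin{proof}
Put $T_j=(G_1,\dots,G_j,\xi_{j+1},\dots,\xi_d)$. Then $G$ is the composition of the maps $T_j\circ T_{j-1}^{-1}$, which are $C\kappa_0$-close to the identity in $\mathcal C^3$. The $j$-th map changes only $\xi_j$, and only when $\xi_j\in\Omega+[-0.4,-0.1]$. It suffices to realize one of them.

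We treat all points of $\Omega$ simultaneously, and describe the construction near one of them, translated to $0$. Fix the initial values $\xi'$ of the other coordinates. Let $F$ be the resulting map of $\xi_j\in[-0.4,-0.1]$, extended to $\R$ by the identity.

\step{1}{One kink} For $y\in[1,e]$ set
\[
H(y)=1-F(1-y),\qquad \vartheta(y)=\log H(y)-\tfrac12\log H'(y).
\]
For small $\kappa_0$, $\vartheta$ is a diffeomorphism onto $[0,1]$ with $\vartheta'\ge c$. Define $\mu>0$ by $\mu(\vartheta(y))=e^{-\vartheta(y)}/\vartheta'(y)$. It is bounded and $C$-Lipschitz in $(t,\xi')$, and equals $1$ for $t\notin[\log1.1,\log1.4]$. Since $e^{-2\vartheta}=H'/H^2$,
\begin{equation}\label{eq:moments}
\int_0^{\vartheta(y)}e^t\mu\,dt=y-1,\qquad \int_{\vartheta(y)}^1e^{-t}\mu\,dt=\frac1{H(y)}-\frac1e.
\end{equation}
Thus the solution of $\dot s=|s|+\mu(t)$ from $1-y$ crosses zero at time $\vartheta(y)$ and reaches $e/H(y)-1$ at time $1$. The solution of $\dot s=|s|+1$ from $F(1-y)$ reaches the same point. Solutions starting outside $[1-e,0]$ do not cross zero. By \eqref{eq:moments} with $y=1$ and $y=e$, their endpoints are the same for both equations. Running the first equation forward and the second backward therefore gives exactly $F$ on $\R$.

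\step{2}{Compression} Put $W=V_\Omega(\cdot-\frac12)-V(-\frac12)$ and $U=V_\Omega-V(0)$. On $[-\frac12,\frac12]$ we have $W(\xi)=-\xi$ and $U(\xi)=|\xi|$. Let $\chi$ be a cutoff equal to $1$ on $[-\frac1{20},\frac1{20}]$ and supported in $[-\frac1{10},\frac1{10}]$. Run four phases:
\begin{enumerate}
\item[(i)] $\dot\xi_j=W(\xi_j)$ for time $\log(1/\lambda)$, with the other coordinates at rest;
\item[(ii)] $\dot\xi_j=U(\xi_j)+\lambda+\lambda\chi(\xi_j)(\mu-1)$ and $\dot\xi_i=U(\xi_i)$ for $i\ne j$, for time $1$;
\item[(iii)] the reverse of (ii), with $\mu$ replaced by $1$;
\item[(iv)] the reverse of (i).
\end{enumerate}
The other coordinates return to $\xi'$. The map $\Psi$ of phase (i) is multiplication by $\lambda$ on $[-\frac12,\frac12]$. Let $\zeta=\Psi(\xi_j)$. If $\operatorname{dist}(\zeta,\Omega)>\lambda/2$, the desired map fixes $\xi_j$. There are three cases.

If $|\zeta|\le\frac1{100}$, the trajectory stays in $\{\chi=1\}$ during (ii) and (iii). By Step~1 and homogeneity, these phases send $\zeta$ to $\lambda F(\zeta/\lambda)$. The final position is then exact.

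If $\frac1{100}<|\zeta|\le\frac13$, they move $\zeta$ by $O(\lambda)$. Near such points $(\Psi^{-1})'=(W\circ\Psi^{-1})/W$ is bounded by $400$, so the final error is $O(\lambda)$.

If $\operatorname{dist}(\zeta,\Omega)>\frac13$, the trajectory meets no cutoff, because $|U|\le\operatorname{dist}(\cdot,\Omega)$ and $e/10<1/3$. It returns to its starting point.

\step{3}{The signal} During (ii), $\xi'$ is a $C$-Lipschitz function of the current state and time, given by the backward flow of $U$. So $\chi(\xi_j)(\mu-1)\be_j$ is a bounded $C$-Lipschitz field. Let $S$ be its mollification in $(\xi,t)$ at scale $\eps$. This changes the outcome of (iii) by $O(\lambda\eps)$, in the $j$-th coordinate only. Since $W$ is $1$-Lipschitz, $\Psi^{-1}$ is $\lambda^{-1}$-Lipschitz. The final change is $O(\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
Set
\[
R=e^{\sqrt\Lambda},\qquad r=\lceil R\rceil,\qquad \ell=R^8\eps,\qquad v=R^{10},\qquad\lambda=\eps^{2d+6}.
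\]
In the three cases defining $\gamma$, take respectively $h=\eps^{2/(d+2-2k)}$, $h=\eps^{4/(d+4)}$ and $h=\ell^{1/k}$. Put $\tau=\eps h^{-k}$. Then $\tau$ equals $h^{d/2+1-2k}\le h$, $h^{d/4+1-k}\ge h$ and $R^{-8}$, respectively. In every case,
\begin{equation}\label{eq:param}
\tau\ell\le\eps,\qquad \ell\le h,\qquad h^{2k-2-d/2}\max\{h,\tau\}\le\frac1\tau,\qquad\frac1{\eps\tau}\le R^8\eps^{-\gamma}.
\end{equation}
It suffices to reach the error $R^C\eps$ at cost $R^C/(\eps\tau)$, and then rename $\eps$. We first mollify $f$ in $x$ at scale $\ell$, which changes its flow by $O(\ell)$. We may thus assume that $D_x^mf$ and $D^m\phi_t^{\pm1}$ are bounded by $C\ell^{1-m}$ for $1\le m\le3$. Extend $f$ constantly in time outside $[0,1]$.

\step{1}{Pulses for the coarse scales}
Take differences of convolutions with a kernel whose moments of orders $1,\dots,k-1$ vanish. This gives fields $f^\eta$, indexed by dyadic $\eta\in[h,1]$, with
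\[
\|D_x^mf^\eta\|\le C\eta^{k-m}\quad(0\le m\le d+3),\qquad\Big\|f-\sum_\eta f^\eta\Big\|\le Ch^k.
\]
Let $\tau_i=\eps R^i$ for $0\le i\le N$, where $N$ is maximal with $\tau_N\le\tau/10$. Then $2^N\le R$. The number $\eps\eta^{1-k}/\max\{\eta,\tau\}$ lies between $\eps$ and $\min\{\eta,\tau\}$. Let $\theta=\theta(\eta)$ be the largest $\tau_i$ not exceeding it; this loses a factor of at most $10R$. Fix a smooth $\varphi\ge0$ of integral $1$, supported in $(0,0.1)$. Define
\[
g^\eta(x,t)=\sum_{n\in\Z}\frac1\theta\,\varphi\Big(\frac t\theta-n\Big)\int_{n\theta}^{(n+1)\theta}f^\eta(x,s)\,ds,\qquad g_0=\sum_\eta g^\eta.
\]
By Lemma~\ref{lm:smooth}, $g^\eta$ has cost at most $CR\eps^{-1}\eta^{2k-2-d/2}\max\{\eta,\tau\}$. This expression is convex in $\log\eta$, so it is largest at $\eta=h$ or $\eta=1$. By \eqref{eq:param}, $g_0$ has cost at most $R^2/(\eps\tau)$.

Let $z(t)$ be a trajectory of $f$. The integral of $(f^\eta-g^\eta)(z(t),t)$ is $O(\eta^{k-1}\theta^2)$ over a period $[n\theta,(n+1)\theta]$, and $O(\eta^k\theta)$ over part of one. Each of $\eta^{k-1}\theta\tau$, $\eta^k\theta$ and $h^k\tau$ is at most $\eps$. Hence
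\begin{equation}\label{eq:deficit}
\Big\|\int_I(f-g_0)(z(t),t)\,dt\Big\|\le C\Lambda\eps\le R\eps\qquad\text{for every interval $I$ with }|I|\le\tau.
\end{equation}
Also $\|g_0\|\le C$ and $\|D_x^mg_0\|\le R\ell^{1-m}$ for $1\le m\le3$. Finally, $g_0$ vanishes unless $t$ lies in one of the sets $\mathcal B_i=\tau_i(\Z+[0,0.1])$.

\step{2}{Placing the slabs}
Divide $[0,1]$ into cycles $[t_n,t_{n+1}]$ of length $\Delta=1/\lceil100v/\ell\rceil$. Call a cycle \emph{free} if it meets no $\mathcal B_i$. Use the moving coordinates $\xi=(x+vt\mathbf 1)/\ell$, and set
\[
\Omega=\frac v\ell\Big\{n\tau_N+\frac12\sum_{i=0}^Nb_i\tau_i:\ n\in\Z,\ b_i\in\{0,1\}\Big\}.
\]
Its points are separated by at least $v\eps/(4\ell)\ge5r$. Along a trajectory $z(t)$, the coordinate $\xi_j$ passes at most $C2^N\tau/\tau_N\le CR^2$ of them in time $\tau$.

We claim that in every interval of length $\tau$ in $[0,1]$, it crosses some $\omega+[-1,1]$, $\omega\in\Omega$, entirely during free cycles. Let $T$ be the inverse of $t\mapsto t+z_j(t)/v$, so that $0.99\le T'\le1.01$. Given $n$, choose $b_N,\dots,b_0$ successively so that
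\[
\operatorname{dist}\Big(T\Big(n\tau_N+\frac12\sum_{i'\ge i}b_{i'}\tau_{i'}\Big),\mathcal B_i\Big)\ge\frac{\tau_i}{10}.
\]
This is possible because the forbidden times form intervals of length $0.3\tau_i$ with period $\tau_i$, while the two candidates differ by between $0.49\tau_i$ and $0.51\tau_i$. Later choices change the time by less than $\tau_i/20$. The final time is therefore at distance at least $\eps/20$ from every $\mathcal B_i$. A crossing and a cycle both last $O(\eps R^{-2})$. The times obtained for consecutive $n$ differ by at most $2\tau_N\le\tau/5$. The claim follows.

\step{3}{A comparison flow}
Fix a smooth $\psi\ge0$ of integral $1$, supported in $[-0.3,-0.2]$. For an initial point $z\in\R^d$, define
\[
\Gamma_j(z,t)=\frac v\ell\sum_{\omega\in\Omega}\psi\Big(\frac{\phi_t(z)_j+vt}\ell-\omega\Big)
\]
during free cycles, and $\Gamma_j=0$ otherwise. By Step~2, on every interval $I\subset[0,1]$ of length $\tau$,
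\begin{equation}\label{eq:Gamma}
\int_I\Gamma_j\,dt\ge\frac12,\qquad\int_I\|D_z^m\Gamma_j\|\,dt\le CR^2\ell^{-m}\quad(m\le3).
\end{equation}
Let $u(z,t)$ solve
\[
\partial_tu_j=-\Gamma_ju_j+(f-g_0)_j(\phi_t(z),t),\qquad u(z,0)=0.
\]

Suppose that $\dot y=-\Gamma_jy+E$ with $y(0)=0$, and that $|\int_IE|\le b$ whenever $|I|\le\tau$. Split Duhamel's integral into intervals of length $\tau$ and apply the second mean value theorem on each. This gives $|y|\le b\sum_{n\ge0}e^{-n/2}\le3b$.

We apply this estimate to $u$ and its derivatives. For $1\le m\le3$, the $m$-th derivative of the forcing has integral at most $CR\tau\ell^{1-m}\le CR\eps\ell^{-m}$ over such intervals. By \eqref{eq:deficit}, \eqref{eq:Gamma}, Leibniz's rule and induction,
\begin{equation}\label{eq:u}
\|D_z^mu\|\le CR^{2m+1}\eps\ell^{-m}\le CR^{-1}\ell^{1-m},\qquad0\le m\le3.
\end{equation}
Thus $X_t=\phi_t-u(\cdot,t)$ is a diffeomorphism, with $\|D^mX_t^{\pm1}\|\le C\ell^{1-m}$ for $1\le m\le3$. It satisfies
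\begin{equation}\label{eq:X}
\partial_t(X_t)_j=g_0(\phi_t,t)_j+\Gamma_ju_j.
\end{equation}

Put $G^n=X_{t_{n+1}}\circ X_{t_n}^{-1}$. On a free cycle only the second term of \eqref{eq:X} is present. By \eqref{eq:u} and $v\Delta\le\ell/100$, the map $G^n$, written in the coordinates $\xi=(x+vt_n\mathbf 1)/\ell$, is $C/R$-close to the identity in $\mathcal C^3$. It changes $\xi_j$ only if $\xi_j\in\Omega+[-0.4,-0.1]$. Lemma~\ref{lm:amp} therefore applies to it.

\step{4}{The field and its cost}
For each free cycle take the system \eqref{eq:amp}. Slow down the reverse phases (iii) and (iv) by the factor $\bin_0$, so that all $\alpha_j$ lie in $[-\bin_0,1]$. Append a translation by $v\Delta\mathbf 1/\ell$ in unit time, with $\alpha=0$, to compensate for the motion of the coordinates. The total duration $\mathsf T\le R^2$ is the same for all cycles.

Rescale this duration to the cycle and put $A=\ell\mathsf T/\Delta\le R^C$. Define
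\[
g_1(x,t)=A\sum_jV_\Omega\Big(\frac{x_j+vt}\ell\Big)\be_j.
\]
On a free cycle, with its signal $S$, set
\[
g_2(x,t)=A\lambda S\Big(\frac{x+vt\mathbf 1}{\ell},\frac{\mathsf T(t-t_n)}\Delta\Big),
\]
and set $g_2=0$ at all other times.

At most $CR^2/\tau$ slabs of $g_1$ meet $Q$. Each consists of $2r+3$ neurons of cost at most $2A/\ell$. By Lemma~\ref{lm:smooth} with $\eta=\theta=\eps^3$, the cost of $g_2$ is at most $CA\lambda\eps^{-6-3d/2}\le1$. So $g=g_0+g_1+g_2$ has cost at most $R^C/(\eps\tau)$.

\step{5}{Estimates of the error}
We apply Lemma~\ref{lm:shake}. Let $\nu_t$ be the law of $(\ell(\beta_j+n_j))_j$, where the $n_j$ are independent with laws $\nu^{\alpha_j}$. On free cycles, the uniform forcing has components $Ap_j-v$, with $p_j$ taken from the modified system. On the other cycles, take $\alpha=\beta=0$ and no forcing.

On a free cycle $g_0=0$, and $\nu_t=\delta_0$ whenever $g_2\ne0$. By \eqref{eq:switch}, the rescaled field $\bar g$ differs from the modified system by at most $C2^{-r}$. The Gr\"onwall factor of that system is at most $C\lambda^{-2d}$, and $\mathsf T2^{-r}\lambda^{-2d}\le\eps$. Hence the flow of $\bar g$ over the cycle is $G^n+O(\ell\eps)$.

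On any other cycle, $\|\bar g-g_0\|\le CRr\ell+CA2^{-r}\le R^C\eps$. Here only the first term of \eqref{eq:X} is present, and it differs from $g_0(X_t,t)$ by at most $R^C\eps$. Hence the flow of $\bar g$ over the cycle is $G^n+O(R^C\eps^2)$.

Let $y(t)$ be the trajectory of $\bar g$ from $z_0$, and put $z_n=X_{t_n}^{-1}(y(t_n))$. The maps $X_t^{-1}$ are $C$-Lipschitz, so in both cases $\|z_{n+1}-z_n\|\le R^C\eps^2$. There are at most $R^C/\eps$ cycles, and $y$ moves by at most $R^C\eps$ in each. With \eqref{eq:u}, this gives
\[
\|y(t)-\phi_t(z_0)\|\le R^C\eps,\qquad 0\le t\le1.
\]
Since $\nu_t$ is supported in a ball of radius $R^C\eps$, Lemma~\ref{lm:shake} concludes the proof. \qed

\subsection{Counting displacement patterns}
For a network $g$, write
\[
\nabla g=\sum_lw_la_l^\top\,1_{\{\langle a_l,x\rangle+c_lt+b_l>0\}}.
\]
We use two classical facts. First, for any probability measure on $\R^{d+1}$ and $0<\delta\le1$, the indicators of half-spaces have a $\delta$-net in $\mathbb L^2$ of size at most $(C/\delta)^C$ \cite{Dudley}. Second, a point in the convex hull of a set of vectors of norm at most $b$ in a Hilbert space lies within $b/\sqrt m$ of an average of $m$ of them (Maurey's lemma \cite{Pisier}).

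\begin{lemma}\label{lm:entropy}
Let $\mu_1,\dots,\mu_n$ be probability measures on $\R^d$, and let $T,\delta>0$. The networks of cost at most $M$ can be divided into at most $\exp\big(C\sqrt n\,\frac M\delta\log(2+\frac M\delta)\big)$ classes, such that any $g,\tilde g$ in one class satisfy
\[
\frac1{nT}\sum_i\int_0^T\Big\|\int(\nabla g-\nabla\tilde g)(x,t)\,d\mu_i(x)\Big\|\,dt\le\delta.
\]
\end{lemma}

\begin{proof}
We may assume $M=1$ and $\delta<2$. We work in the stronger normalized $\mathbb L^2$ norm in $(i,t)$. The averaged gradients lie in the convex hull of the functions $wa^\top\chi_i(t)$, where $\|w\|,\|a\|\le1$ and
\[
\chi_i(t)=\mu_i\{x:\langle a,x\rangle+ct+b>0\}.
\]
By the first fact and Jensen's inequality, these functions have a $\delta/20$-net of size at most $(C/\delta)^C$.

Let $m=\lfloor1/(\delta\sqrt n)\rfloor$. Let $\Pi$ be the operator of averaging over $m$ equal time intervals, with $\Pi=0$ if $m=0$. Each $\chi_i$ is monotone with values in $[0,1]$, so $\|(1-\Pi)\chi\|^2\le2/(m+1)$. By Maurey's lemma, the $(1-\Pi)$-part is approximated within $\delta/4$ by averages of
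\[
\Big\lceil\frac{C}{(m+1)\delta^2}\Big\rceil\le\frac{C\sqrt n}\delta
\]
projected elements of the net. The $\Pi$-part lies in the unit ball of a space of dimension $d^2nm\le d^2\sqrt n/\delta$. Covering the two parts separately proves the lemma.
\end{proof}

Let $1/h$ be a power of two and put $N=h^{-d}$. For $i\in\{0,\dots,1/h-1\}^d$, set $Q_i=h(i+[\frac13,\frac23]^d)$. Let $I_j=[j\tau,(j+1)\tau]$ for $0\le j<J$, where $J\tau\le1$.

\begin{lemma}\label{lm:count}
Let $d\ge2$ and $3000\eps\le h\le h_0$, where $h_0=h_0(d)>0$ is small. Suppose that for each $s\in\{-1,1\}^{N\times J}$ there is a network of cost at most $M$ whose flow $x+u(x,t)$ satisfies
\begin{align}
\|u(x,t)\|&\le5\eps&&\text{on }[0,1]^d\times[0,J\tau],\label{eq:near}\\
s_{ij}\big(u_1(x,j\tau+\tfrac\tau2)-u_1(x,j\tau)\big)&\ge\eps&&\text{for all }i,j\text{ and }x\in Q_i.\label{eq:sign}
\end{align}
Then
\[
M\tau\ge c\min\Big\{\frac1\eps,\ \sqrt N,\ \frac{J\eps\sqrt N}{h\Lambda^3}\Big\}.
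\]
\end{lemma}

\begin{proof}
Let $\kappa>0$ be a small constant, fixed in Step~3. We may assume that $M\eps\tau$ is sufficiently small in terms of $\kappa$ and $d$. Choose one network for each $s$.

\step{1}{Typical points} For a network $g$, let $\Xi(x,t)$ be the sum of $\|w_l\|\|a_l\|$ over the neurons with $|\langle a_l,x\rangle+c_lt+b_l|\le1005\eps\|a_l\|$. Then
\begin{equation}\label{eq:lin}
\|g(x+y,t)-g(x,t)-\nabla g(x,t)y\|\le\|y\|\,\Xi(x,t)\qquad\text{for }\|y\|\le1005\eps.
\end{equation}
Moreover, $\int_{[0,1]^d}\Xi\,dx\le CM\eps$. Put $x_i=h(i+\zeta)$ and average over $\zeta\in[\frac13,\frac23]^d$ and over $s$. By Markov's inequality, there is a $\zeta$ for which at least half of the patterns satisfy
\[
\frac1{NJ}\sum_{i,j}\int_{I_j}\Xi(x_i,t)\,dt\le CM\eps\tau\le\frac\kappa{16}.
\]
We fix this $\zeta$ and keep only those patterns.

\step{2}{Classes of networks} Write $p(t)=g(0,t)$ and $g^0=g-p$. We divide the networks into classes so that, for $g,\tilde g$ in one class, the numbers
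\[
E_{ij}=\int_{I_j}\Big(\|\nabla g-\nabla\tilde g\|+\frac{\|g^0-\tilde g^0\|}\eps+\Xi+\tilde\Xi\Big)(x_i,t)\,dt
\]
have mean at most $\kappa/4$. For the first term, apply Lemma~\ref{lm:entropy} with $\mu_i=\delta_{x_i}$ and $\delta=\kappa/(16\tau)$.

For the second term, join $x_i$ to $0$ by a polygonal path. Its vertices are the lowest sample points of the successive dyadic cubes containing $x_i$, followed by $0$. At each dyadic level $\eta\in[h,1]$ there are $\eta^{-d}$ segments, possibly degenerate, of length at most $C\eta$. Each is used by equally many indices $i$. The increment of $g$ along a segment is the average of $\nabla g$ over it, applied to the segment's vector. Apply Lemma~\ref{lm:entropy} at each level, to the uniform measures on the segments and with $\delta=c\kappa\eps/(\tau\eta\Lambda)$. There are at most $C\Lambda$ levels, and $\eta^{1-d/2}\le h\sqrt N$. The logarithm of the number of classes so far is therefore at most
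\[
CM\tau\Lambda^3h\sqrt N/\eps.
\]

The term $p$ is not controlled by the cost. To handle it, let $q(t)=u(0,t)$. Then $p=\dot q-\varrho$, where $\|q\|\le5\eps$ and $\varrho=g^0(q,t)$ satisfies $\|\varrho\|\le5M\eps$. Refine the classes so that
\begin{equation}\label{eq:q}
\|(q-\tilde q)(\tfrac{n\tau}2)\|\le\kappa\eps,\qquad
\Big\|\int_0^t(q-\tilde q)\Big\|\le\frac{\kappa\eps\tau}{(1+M\tau)^2},\qquad
\Big\|\int_0^t(\varrho-\tilde\varrho)\Big\|\le\frac{\kappa\eps}{1+M\tau}
\end{equation}
for $0\le n\le2J$ and $t\le J\tau$. The $L$-Lipschitz curves on $[0,T]$ starting at zero have a uniform $\delta$-net of size at most $\exp(C(1+LT/\delta))$. This refinement therefore adds at most $CJ(1+M\tau)^2$ to the logarithm.

\step{3}{Absence of amplification} We show that $E_{ij}\le\kappa$ implies $s_{ij}=\tilde s_{ij}$. On $I_j$, let $\mathsf A(t)=\nabla g(x_i,t)$, and let $\dot Y=\mathsf AY$ with $Y(j\tau)=\mathrm I$.

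For a unit vector $\be$, let $1000\eps\,y(t)$ be the difference between the trajectories of $g$ from $x_i+1000\eps\be$ and from $x_i$. By \eqref{eq:near} and \eqref{eq:lin},
\[
\|y-\be\|\le0.01,\qquad\|\dot y-\mathsf Ay\|\le2\,\Xi(x_i,t).
\]
As long as $\|Y-\mathrm I\|\le\frac12$, Duhamel's formula gives $\|Y\be-\be\|\le0.025+6\kappa$. For small $\kappa$, continuity yields $\|Y-\mathrm I\|\le\frac1{20}$ on all of $I_j$.

The function $\mathsf A$ has supremum and total variation at most $M$. Put $Z=Y^{-1}$, so that $\dot Z=-Z\mathsf A$. On $I_j$, the supremum and variation of $Z$ are at most $C(1+M\tau)$. Those of $\dot Z$ are at most $C(1+M\tau)^2/\tau$. Integration by parts and \eqref{eq:q} give
\[
\Big\|\int_{j\tau}^{j\tau+\tau/2}Z(p-\tilde p)\,dt\Big\|\le C\kappa\eps.
\]
Let $w=(u-\tilde u)(x_i,\cdot)$, so that $\|w\|\le10\eps$. By \eqref{eq:lin},
\[
\int_{I_j}\|\dot w-\mathsf Aw-(p-\tilde p)\|\,dt\le5\eps E_{ij}.
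\]
Duhamel's formula now gives $\|w(j\tau+\frac\tau2)-w(j\tau)\|\le\frac\eps2+C\kappa\eps$. Fix $\kappa$ so that this is less than $2\eps$. Then \eqref{eq:sign} forces $s_{ij}=\tilde s_{ij}$.

\step{4}{Counting} Two patterns in one class thus differ in at most $NJ/4$ places. By Hoeffding's inequality, a class contains at most $2^{NJ}e^{-NJ/8}$ patterns. Consequently,
\[
\frac{NJ}8-\log2\le CM\tau\Lambda^3\frac{h\sqrt N}\eps+CJ(1+M\tau)^2.
\]
For small $h_0$, the conclusion follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Fix a smooth $\chi\colon\R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. Put $\tau=C_0\eps h^{-k}$ and $J=\lfloor1/\tau\rfloor$. For large $C_0$, the fields
\[
f_s(x,t)=\frac{4\eps}\tau\,\pi\sin\Big(\frac{2\pi t}\tau\Big)\sum_{i,j}s_{ij}\,\chi\Big(\frac xh-i\Big)1_{I_j}(t)\,\be_1
\]
belong to $\F^k$. On each $I_j$, a point moves by at most $4\eps$ and then retraces its path. A point of $Q_i$ has moved by exactly $4\eps s_{ij}\be_1$ at the midpoint. Any network tracking $f_s$ within $\eps$ therefore satisfies \eqref{eq:near} and \eqref{eq:sign}. Lemma~\ref{lm:count} gives
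\[
\sup_{f\in\F^k}M_\eps(f)\ge c\,\frac{h^k}{\eps\Lambda^3}\min\{\eps^{-1},h^{k-1-d/2}\}.
\]
For $d\ge4k$, choose $h\asymp\eps^{2/(d+2-2k)}$. For $2\le d\le4k-4$, let $h$ be a small constant. In both cases $\tau\le1$ and $h\ge3000\eps$, and the first assertion follows.

For autonomous targets, take $J=1$ and $f_s=\frac{4\eps}\tau\sum_is_i\,\chi(x/h-i)\be_1$. Conditions \eqref{eq:near} and \eqref{eq:sign} hold again, because $u(\cdot,0)=0$. Choose $h\asymp\eps^{4/(d+2)}$, which is admissible for $d\ge4k$. Then $\sqrt N\ge\eps\sqrt N/h\asymp1/\eps$. Lemma~\ref{lm:count} gives the lower bound $ch^k\eps^{-2}\Lambda^{-3}$, as claimed. \qed

\subsection{Proof of Theorem \ref{th:width}}
Keep $\chi$, $Q_i$ and $N=h^{-d}$ as above. Put $F_0(y)=\be_1$ and $F_1(y)=\frac12\mathbf 1-y$. For $s\in\{0,1\}^N$, set
\[
f_s(x)=c_0h^k\sum_i(\chi F_{s_i})(x/h-i).
\]
For small $c_0$ these fields lie in $\F^k$, and trajectories from $Q_i$ stay where the cutoff equals $1$. Suppose that an autonomous $f_\Theta$ tracks $f_s$ within $c_0h^k/30$.

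If $s_i=0$, every point of $Q_i$ must move, so $f_\Theta$ has no zero there. If $s_i=1$, the true flow contracts $Q_i$ linearly towards its center. It displaces points of $\partial Q_i$ by at least $c_0h^k/24$ for $t\in[\frac12,1]$. No point of $\partial Q_i$ is then fixed by $\phi_{\Theta,t}$ for any $t\in(0,1]$: by autonomy, it would also be fixed at a multiple of $t$ in $[\frac12,1]$. Thus $(\phi_{\Theta,t}-\id)/t$ is a nonvanishing homotopy on $\partial Q_i$, and
\[
\deg(f_\Theta,Q_i)=\deg(\phi_{\Theta,1}-\id,Q_i)=\deg(\phi_1-\id,Q_i)=(-1)^d.
\]
So $f_\Theta$ has a zero in $Q_i$ exactly when $s_i=1$.

We count these patterns with two standard facts. The sign vectors attained by finitely many affine functions on $\R^d$ are determined by the signs of the minors of their coefficient matrix \cite{OM}. Also, $m$ polynomials of degree at most $D$ in $n$ variables attain at most $(CDm)^n$ sign vectors \cite{Warren}.

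First fix the signs of the minors for the $Pd$ preactivations. There are at most $(CP)^{CP}$ choices, and each fixes a list of at most $(CP)^d$ activation patterns. For each activation pattern and each $i$, consider the preactivations, the $d$ affine components of $f_\Theta$, and the $2d$ affine functions defining $Q_i$. Altogether they have at most $N(CP)^{2d+1}$ minors, which are polynomials of bounded degree in the $O(P)$ parameters. Their signs determine which cubes contain a zero.

If every $f_s$ could be tracked, we would obtain $2^N\le(CNP)^{CP}$. This fails for a suitable $N\asymp P\log P$, and the theorem follows. \qed

\section{Conclusions and future works}\label{sec:end}
For Lipschitz dynamics in dimension $d\ge4$, the universal approximation theorem of \cite{LLLZ} holds with $L_\Theta\le\eps^{-2+2/d+o(1)}$, and this exponent cannot be lowered. It stays below $2$ because the flow amplifies information stored in very small weights. The constants depend on $d$, and the networks we construct are very wide and very sensitive to perturbations. We make no claim that training finds them.

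Three exponents remain undetermined. The first is that of $L_\Theta$ for $4k-4<d<4k$, which includes Lipschitz fields with $d\le3$. The second is that of $L_\Theta$ for autonomous targets. The third is that of $\|\Theta\|^2$, for which shaking is no longer free; on $\F^1$ with $d\ge4$ it lies between $2-2/d$ and $2$.

\end{document}
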